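# A Determinant Proof of Asymptotically Optimal Discrimination between Pure Quantum States

Claude

*Autonomous unpublished manuscript*

**Abstract.** Nussbaum and Szkoła proved that finitely many pure quantum states can be discriminated from $n$ copies with an asymptotic error exponent equal to the smallest of their pairwise quantum Chernoff distances. We give a short, self-contained proof of this theorem. The success probabilities of the Gram-Schmidt test multiply to the Gram determinant of the state vectors, and the permutation expansion of this determinant yields the exponent. The resulting two-sided error bound holds for every $n$, whether or not the vectors are linearly independent.

**Keywords:** multiple quantum state discrimination, pure states, generalized quantum Chernoff distance, Gram determinant.

## 1 Introduction

Suppose that a quantum system has been prepared in one of $r$ known states, and that $n$ copies may be measured in order to find out which. One asks how fast the averaged error probability can decay with $n$. For $r=2$ the best exponent is the quantum Chernoff distance [1], [13]. For any finite number of *pure* states, the main theorem of Nussbaum and Szkoła [14] says that the smallest pairwise Chernoff distance is attained as an exponent. The purpose of this note is to simplify the proof of that theorem.

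The original proof uses a Gram-Schmidt test, of a kind which its authors trace to Holevo [8]. It expresses the errors through inverse Gram matrices, estimates these by their least eigenvalues, and shows that the eigenvalues tend to 1. Linearly dependent vectors need a separate step, and the matching lower bound on the error comes from [13].

Several other proofs are now known, of which we regard two as the simplest. The first, pointed out by Audenaert and Mosonyi [2, Appendix C], uses the bound of Hausladen et al. [6] for the square-root measurement; see also Montanaro [11]. Here one forms the inverse square root of an operator on its support, identifies the success amplitudes with diagonal entries of the square root of the Gram matrix, and bounds these by applying the spectral theorem to a scalar inequality. The second, due to Nair, Guha and Tan [12], constructs an adaptive copy-by-copy test and sums over the outcome sequences that lead to an error. Its bound carries an extra factor of order $n^{r-2}$. The theorem is also contained in Li's result for mixed states [10]. That result has recently been reproved and strengthened by Cheng and Liu [4], using the quantum union bound [5], and by Lee and Lami [9], using the square-root measurement.

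We keep the test of [14] and replace its analysis. Instead of estimating the success probabilities separately, we *multiply* them. Their product is the Gram determinant, so each of them is at least this determinant. The determinant differs from 1 only by terms containing two or more overlaps, because no permutation moves exactly one index. This is the whole upper estimate of the error. It needs no matrix inverse, square root, eigenvalue, operator inequality or sequential protocol. If the closest pair of states is listed first, then one individual error probability is known exactly and supplies the lower estimate, so no converse theorem is needed either.

Both facts about determinants are known. The product formula underlies the usual proof of Hadamard's inequality, and sharp second-order bounds for determinants with unit diagonal are given in [3]. Our contribution is their use in this problem, which to our knowledge is new. We make no claim about mixed states.

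## 2 Notation and Main Results

Let $\mathcal H$ be a finite-dimensional complex Hilbert space and let $r\ge 2$. Throughout, $\Sigma=\{\rho_i\}_{i=1}^r$ consists of pairwise different pure states $\rho_i=|v_i\rangle\langle v_i|$, where the $v_i\in\mathcal H$ are unit vectors. The states have a priori probabilities $p_i>0$, the smallest of which is denoted by $p_{\min}$.

A *quantum test* on $n$ copies is a family $E^{(n)}=\{E_i^{(n)}\}_{i=1}^r$ of positive operators on $\mathcal H^{\otimes n}$ with sum $\mathbf 1$. Its individual success and error probabilities are

$$
\mathrm{Succ}_i(E^{(n)}):=\langle v_i^{\otimes n}|E_i^{(n)}|v_i^{\otimes n}\rangle,
\qquad
\mathrm{Err}_i(E^{(n)}):=1-\mathrm{Succ}_i(E^{(n)}),
$$

and its averaged error probability is $\mathrm{Err}(E^{(n)}):=\sum_i p_i\,\mathrm{Err}_i(E^{(n)})$.

Following [14], the *generalized quantum Chernoff distance* is

$$
\xi_{QCB}(\Sigma):=\min_{i<j}\Big(-\log\inf_{0\le s\le 1}\mathrm{tr}\,[\rho_i^{1-s}\rho_j^{s}]\Big),
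$$

with $-\log 0=\infty$. Since the $\rho_i$ are projectors, the trace equals $|\langle v_i|v_j\rangle|^2$ for $0<s<1$. The endpoints give nothing smaller, whether $\rho^0$ is read as $\mathbf 1$ or as the support projector. We number the states so that the first two have the largest overlap. Then

$$
c:=\max_{i\ne j}|\langle v_i|v_j\rangle|=|\langle v_1|v_2\rangle|,
\qquad
\xi_{QCB}(\Sigma)=-\log c^2. \tag{1}
$$

The first statement is the pure state case of [14, Theorem 1]. It explains why the exponent $\xi_{QCB}(\Sigma)$ is called optimal, and it is not used in the proof of the main theorem.

**Theorem 1.** *For pure states $\Sigma$ with positive a priori probabilities, every sequence of quantum tests satisfies*

$$
\limsup_{n\to\infty}-\frac1n\log\mathrm{Err}(E^{(n)})\le\xi_{QCB}(\Sigma).
$$

The second statement is the main theorem [14, Theorem 2], together with an explicit bound for each $n$.

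**Theorem 2.** *Let $\Sigma$ be a set of $r\ge2$ pairwise different pure states with positive a priori probabilities. There are projective quantum tests $E^{(n)}$, independent of these probabilities, such that for all $n\ge 1$*

$$
p_{\min}\,c^{2n}\le\mathrm{Err}(E^{(n)})\le r!\,c^{2n}. \tag{2}
$$

*In particular,*

$$
\lim_{n\to\infty}-\frac1n\log\mathrm{Err}(E^{(n)})=\xi_{QCB}(\Sigma).
$$

## 3 The Generalized Quantum Chernoff Bound for Pure States

For completeness we recall a standard two-state estimate, a weak form of Helstrom's bound [7].

*Proof (Theorem 1).* Put $u_i:=v_i^{\otimes n}$ and $A:=E_1^{(n)}$. We have $(\mathbf 1-A)^2\le \mathbf 1-A$ and $A^2\le A\le\mathbf 1-E_2^{(n)}$. Splitting $\mathbf 1=(\mathbf 1-A)+A$ and applying the Cauchy-Schwarz inequality gives

$$
c^n=|\langle u_1|u_2\rangle|\le\|(\mathbf 1-A)u_1\|+\|Au_2\|
\le\sqrt{\mathrm{Err}_1(E^{(n)})}+\sqrt{\mathrm{Err}_2(E^{(n)})}.
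$$

Hence $c^{2n}\le 2\,\mathrm{Err}(E^{(n)})/p_{\min}$, and the claim follows from (1). □

## 4 Asymptotically Optimal Discrimination via the Gram Determinant

*Proof (Theorem 2).* Fix $n$ and put $u_i:=v_i^{\otimes n}$.

**1. The test.** Let $h_i$ be the component of $u_i$ orthogonal to $\mathrm{span}\{u_1,\dots,u_{i-1}\}$. These unnormalized Gram-Schmidt vectors are mutually orthogonal, with $h_1=u_1$, and some may be zero. For $i\ge2$ let $E_i^{(n)}$ be the orthogonal projector onto $\mathbb C h_i$, and let $E_1^{(n)}:=\mathbf 1-\sum_{i\ge2}E_i^{(n)}$. This is a projective test with $E_i^{(n)}u_i=h_i$ for all $i$, so

$$
\mathrm{Succ}_i(E^{(n)})=\|h_i\|^2\in[0,1].
$$

**2. The upper bound.** Each $u_i$ equals $h_i$ plus a linear combination of $h_1,\dots,h_{i-1}$. The Gram matrix $\Gamma:=(\langle u_j|u_k\rangle)_{j,k=1}^r$ therefore equals $T^*\,\mathrm{diag}(\|h_1\|^2,\dots,\|h_r\|^2)\,T$, where $T$ is triangular with ones on the diagonal. Consequently, for every $i$,

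$$
\mathrm{Succ}_i(E^{(n)})\ \ge\ \prod_{k=1}^r\|h_k\|^2
\ =\ \det\Gamma
\ =\ \sum_{\pi}\mathrm{sgn}(\pi)\prod_{k=1}^r\langle v_k|v_{\pi(k)}\rangle^{n}
\ \ge\ 1-r!\,c^{2n}, \tag{3}
$$

where $\pi$ runs over the permutations of $\{1,\dots,r\}$. For the last inequality, note that the identity contributes 1. Every other permutation moves at least two indices, so its term has modulus at most $c^{2n}$. Averaging (3) over $i$ gives the upper bound in (2).

**3. The lower bound.** Since $h_2=u_2-\langle u_1|u_2\rangle u_1$, the numbering chosen in (1) gives

$$
\mathrm{Err}_2(E^{(n)})=1-\|h_2\|^2=|\langle u_1|u_2\rangle|^2=c^{2n}.
$$

Thus $\mathrm{Err}(E^{(n)})\ge p_2\,c^{2n}$, which completes (2). Taking logarithms in (2) shows that the limit exists and equals $-\log c^2=\xi_{QCB}(\Sigma)$. This includes the case $c=0$, in which the error vanishes and both sides are infinite. □

*Remark.* The factor $r!$ comes from the crudest estimate of the determinant and does not affect the exponent. Smaller prefactors, linear in $r$, are known for other tests [4], [9].

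## References

1. Audenaert, K.M.R., Calsamiglia, J., Muñoz-Tapia, R., Bagan, E., Masanes, Ll., Acín, A., Verstraete, F.: Discriminating states: the quantum Chernoff bound. Phys. Rev. Lett. 98, 160501 (2007)
2. Audenaert, K.M.R., Mosonyi, M.: Upper bounds on the error probabilities and asymptotic error exponents in quantum multiple state discrimination. J. Math. Phys. 55, 102201 (2014)
3. Brent, R.P., Osborn, J.H., Smith, W.D.: Note on best possible bounds for determinants of matrices close to the identity matrix. Linear Algebra Appl. 466, 21–26 (2015)
4. Cheng, H.-C., Liu, P.-C.: Multiple quantum hypothesis testing: one-shot pairwise bounds and sharp asymptotics. arXiv:2606.06246 (2026)
5. Gao, J.: Quantum union bounds for sequential projective measurements. Phys. Rev. A 92, 052331 (2015)
6. Hausladen, P., Jozsa, R., Schumacher, B., Westmoreland, M., Wootters, W.K.: Classical information capacity of a quantum channel. Phys. Rev. A 54, 1869–1876 (1996)
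7. Helstrom, C.W.: Quantum Detection and Estimation Theory. Academic Press, New York (1976)
8. Holevo, A.S.: On asymptotically optimal hypothesis testing in quantum statistics. Theory Probab. Appl. 23, 411–415 (1978)
9. Lee, K.-Y., Lami, L.: Sharp pairwise reduction for quantum hypothesis testing. arXiv:2609.28440 (2026)
10. Li, K.: Discriminating quantum states: the multiple Chernoff distance. Ann. Stat. 44(4), 1661–1679 (2016)
11. Montanaro, A.: On the distinguishability of random quantum states. Commun. Math. Phys. 273, 619–636 (2007)
12. Nair, R., Guha, S., Tan, S.-H.: Realizable receivers for discriminating arbitrary coherent-state waveforms and multi-copy quantum states near the quantum limit. arXiv:1212.2048 (2012)
13. Nussbaum, M., Szkoła, A.: The Chernoff lower bound for symmetric quantum hypothesis testing. Ann. Stat. 37(2), 1040–1057 (2009)
14. Nussbaum, M., Szkoła, A.: Asymptotically optimal discrimination between pure quantum states. In: van Dam, W., et al. (eds.) TQC 2010. LNCS, vol. 6519, pp. 1–8. Springer (2011)
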